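\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{Spectral Condition Numbers and the Instance-Optimal\\ Quantum Query Complexity of Least Squares Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum algorithm is given that prepares the normalized least squares residual $r=b-Ax$ from a block encoding of $A$ and a unitary that prepares $b$. At any fixed accuracy $\eps\le1/10$, its expected numbers of queries to $A$ and to $b$ are both optimal to constant factors on every individual problem whose rank is at least two less than its number of rows. The algorithm is told nothing about $\|x\|$ or $\|r\|$. If $A$ has full column rank and its smallest singular value is known within a constant factor, then the two optimal counts are, to constant factors, the two spectral condition numbers of the residual found by Grcar. If less is known about that singular value, or nothing, then one term of his formula changes in a way that is also determined. Higher accuracy adds a term proportional to $\log(1/\eps)$ to the count for $A$ only, and this term is necessary in the worst case.
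\end{abstract}

\section{Introduction}

\subsection{Purpose}

A condition number says how precisely data must be known. It is natural to hope that it also says how much a computation must cost. Usually it only enters an upper bound for a particular method, or a lower bound for the worst member of a class of problems.

This paper proves an equivalence, problem by problem, for the least squares residual. The setting is quantum computation, where $A$ and $b$ are available through unitary matrices and the cost is the number of times each is applied. \citet{Grcar2010} found separate condition numbers of the residual with respect to $A$ and $b$. They are shown here to be the two costs, up to constant factors, when the accuracy is fixed, the smallest singular value of $A$ is known within a constant factor, and $A$ has full column rank and at least two more rows than columns. No correct algorithm does better on even one such problem, and a single algorithm attains both costs on all of them. A modified formula covers rank deficient matrices and any degree of ignorance about the smallest singular value. Only queries are counted, not other operations.

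Section \ref{sec:def} defines the quantities to be compared. Section \ref{sec:results} states the results with an example, and section \ref{sec:derivation} proves them. Section \ref{sec:comparison} relates them to published methods. Section \ref{sec:discussion} gives two applications and the limits of the theory.

\subsection{Prior Work}

The sensitivity of
\begin{equation}\label{eq:ls}
x=A^\dagger b,\qquad r=b-Ax
\end{equation}
to changes in $A$ was bounded by \citet{Bjorck1967}, \citet{Wedin1973} and \citet{Stewart1977}. \citet{Grcar2010} determined the condition number of $r$ within a factor $\sqrt2$, and showed that Stewart's bound can be too large by a factor near the condition number of $A$.

The quantum literature begins with \citet{HHL2009} and mostly concerns $x$; see \citet{Wiebe2012} and \citet{CGJ2019} for least squares. For square systems the optimal worst-case number of queries to $A$ was attained by \citet{Costa2022} and \citet{Dalzell2024}, the optimal number for $b$ by \citet{LowSu2024}, and both together by \citet{Gao2026}. \citet{Bravo2026} settled the sparse case.

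The residual is the projection of $b$ into a null space. The standard way to prepare it is to filter and then amplify \citep{GSLW2019,LinTong2020}. Apart from a logarithm, the cost of that method is Stewart's overestimate (section \ref{sec:comparison}). That $\|x\|$ can replace a spectral gap is known from the effective spectral gap lemma of \citet{Lee2011}, which \citet{Jeffery2023} used to prepare witness states of span programs. \citet{Dohotaru2017} obtained two separate counts of the present shape for quantum walks with one marked vertex. \citet{Anderson2024} adapted span program algorithms to unknown witness sizes, at a logarithmic cost. I know of no earlier algorithm for residuals that has been shown optimal on every input.

Several tools are borrowed below. Lemma \ref{lem:prepare} constructs a transducer and runs it by the catalyst method of \citet{BelovsYolcu2023} and \citet{BJY2024}. Lemma \ref{lem:delay} follows the norm tracking of \citet{Dalzell2024}. The role of $\|A^\dagger\|_F$ in testing rank appears in \citet{Belovs2011}. The lower bounds use the hybrid argument of \citet{BBBV1997}, with weights as in search with variable times \citep{Ambainis2010}; \citet{Gao2026} apply that argument to the right side of a single square system. The bound for high accuracy is the customary reduction from parity \citep{Beals2001}.

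\section{Condition numbers and query counts}\label{sec:def}

\subsection{Condition numbers}

Throughout, $A$ is a complex $m\times n$ matrix, unmarked norms are $2$-norms, and the data are scaled so that $\|A\|\le1$ and $\|b\|=1$. Write
\[
\rho=\|r\|,\qquad \xi=\|x\| .
\]
Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the square roots of the eigenvalues of $A^*A$, and let $\smin$ be the smallest that is not zero.

Measure perturbations by $\|\Delta A\|$, $\|\Delta b\|$ and $\|\Delta r\|/\rho$. For real data with full column rank and $x,r\ne0$, the theorem of \citet{Grcar2010} says that the condition numbers satisfy
\begin{equation}\label{eq:grcar}
\frac1{\sqrt2}\sqrt{\frac1{\smin^2}+\frac{\xi^2}{\rho^2}}\;\le\;\chi_r(A)\;\le\;\sqrt{\frac1{\smin^2}+\frac{\xi^2}{\rho^2}},
\qquad \chi_r(b)=\frac1\rho .
\end{equation}
This theorem interprets the results below but is not needed to prove them.

\subsection{Query counts}

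An \emph{input} is a pair of unitary matrices $U_A$, $U_b$ of order $N\ge m+n$. The leading $m\times n$ block of $U_A$ is $A$, so $U_A$ is a block encoding. The first column of $U_b$ is $b$. Here and below, vectors of $\C^m$ are padded with zeros to lie in $\C^N$.

The state of an algorithm is a unit vector in $\C^L\otimes\C^N$, which is to say a list of $L$ vectors from $\C^N$. Measurements, changes of $L$, and unitary operations that do not depend on the input are free. A \emph{query} to $A$ multiplies a chosen subset of the $L$ vectors by $U_A$ or by $U_A^*$. This is the usual controlled query. Queries to $b$ are similar. The expected numbers of queries on a given input are $Q_A$ and $Q_b$.

The algorithm is told a number $\kappa\in[1,\infty]$. An input is \emph{admissible} if $r\neq0$ and all nonzero singular values of $A$ are at least $1/\kappa$. When $\kappa=\infty$, $A$ must also have full column rank. An algorithm is \emph{$\eps$-accurate} if on every admissible input of the given dimensions it halts with probability one, and the density matrix of its output is within trace distance $\eps$ of $rr^*/\rho^2$. The trace distance is half the nuclear norm of the difference.

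\section{Complexity of the least squares residual}\label{sec:results}

\subsection{Reason for a bound on the singular values}

A very short column of $A$ can absorb the whole residual, so an algorithm must exclude such columns. It can rely on the number $\kappa$, or it can inspect the matrix. Inspection turns out to cost $F$, where
\begin{equation}\label{eq:kstar}
F=\Big(\sum_{i=1}^n\sigma_i^{-2}\Big)^{1/2},\qquad \kappa_*=\min\{\kappa,F\}.
\end{equation}
Thus $F=\|A^\dagger\|_F$ for full column rank and $F=\infty$ otherwise. On admissible inputs $\kappa_*$ is finite and at least $1/\smin$.

\subsection{The query counts}

Define
\begin{equation}\label{eq:chi}
\chi=\boxed{\sqrt{\kappa_*^2+\frac{\xi^2}{\rho^2}}}\,.
\end{equation}
Let $\eps\le1/10$. Section \ref{sec:derivation} constructs one $\eps$-accurate algorithm which, on every admissible input, has
\begin{equation}\label{eq:upper}
Q_A=O\big(\chi+\kappa_*\log(1/\eps)\big),\qquad Q_b=O(1/\rho).
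\end{equation}
It also proves that every $\eps$-accurate algorithm, on every admissible input with $\rank A\le m-2$, has
\begin{equation}\label{eq:lower}
Q_A\ge\frac{\chi}{320},\qquad Q_b\ge\frac1{80\rho}.
\end{equation}
Each lower bound holds however many queries of the other kind are made. At fixed $\eps$ there is therefore no tradeoff between the two counts, and tailoring an algorithm to a particular problem gains only a constant factor. The rank condition is natural, because when $\rank A=m-1$ the direction of $r$ does not depend on $b$.

If $\kappa$ is within a constant factor of $1/\smin$, then by \eqref{eq:grcar} the two counts are the two condition numbers. In particular, if $\|A\|=1$ and $\kappa=1/\smin$, then they are Grcar's expressions
\[
\chi=\boxed{\kappa\sqrt{1+\Big(\frac{\cot\theta}{\mathrm v}\Big)^2}}\,,\qquad \frac1\rho=\boxed{\csc\theta}\,,
\]
where $\theta$ is the angle between $b$ and $\col(A)$, and $\mathrm v=\|Ax\|/(\xi\smin)$ is van der Sluis's ratio. If nothing is known about $\smin$, then $\|A^\dagger\|_F$ takes the place of $\|A^\dagger\|$ in \eqref{eq:grcar}.

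\subsection{Example}\label{sec:example}

The following problems adapt an example in \citet{Grcar2010}. Let $\kappa\ge2$, $\sin\theta=1/\kappa$, and
\[
A=\begin{bmatrix}1&0\\0&1/\kappa\\0&0\\0&0\end{bmatrix},\qquad
b=\begin{bmatrix}\cos\theta\cos\phi\\ \cos\theta\sin\phi\\ \sin\theta\\0\end{bmatrix}.
\]
They all have the same matrix and the same residual. Yet $\chi\le\sqrt2\,\kappa$ at $\phi=0$, and $\chi=\kappa^2$ at $\phi=\pi/2$. At fixed accuracy the algorithm makes $O(\kappa)$ queries in the first case, without being told $\phi$. Every correct algorithm makes at least $\kappa^2/320$ in the second. Filtering and amplification make $\Omega(\kappa^2)$ in both.

\section{Derivation of the query counts}\label{sec:derivation}

The algorithm prepares a regularized residual and subjects it to longer and longer tests, which the true residual always passes. A failure shows how much the regularization should be weakened. The tests make no queries to $b$, so a single preparation can explore many values of the regularization parameter. This is what lets both counts adapt to the input without logarithmic losses.

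\subsection{Notation}

The letter $C$ and the symbols $O$, $\Omega$, $\asymp$ involve absolute constants. Powers of two are $1,2,4,\dots$. A procedure \emph{yields} $\psi$ if it reports success with probability $\|\psi\|^2$ and then leaves the state $\psi/\|\psi\|$. Sections 4.1--4.4 allow $r=0$.

Let $\Pi_k$ project onto the first $k$ coordinates, and put
\[
W=(2\Pi_m-I)\,U_A(I-2\Pi_n)U_A^*,\qquad R=2bb^*-I,\qquad \Sigma=\tfrac12|I-W| .
\]
The unitary matrices $W$ and $R$ cost two queries each. Multiplication shows that $\Sigma^2=(2I-W-W^*)/4$ maps $\C^m$ to itself and equals $AA^*$ there. If $P_0$ projects onto $\ker\Sigma$, then
\begin{equation}\label{eq:basic}
P_0b=r,\qquad \|\Sigma^\dagger b\|=\xi .
\end{equation}
The reflection $2\Pi_m-I$ fixes $b$ and conjugates $W$ to $W^*$, so every $b^*W^kb$ is real.

Let $\mathcal K$ be spanned by the projections of $b$ into the eigenspaces of $W$. It is invariant under $W$ and $R$. On $\mathcal K$, the null space of $\Sigma$ is spanned by $r$, and the other eigenvalues of $\Sigma$ lie in $[\smin,1]$.

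Let $\mu$ be the spectral measure of $b$ for $\Sigma$. For $t\ge1$ define
\[
p(t)=\int\frac{d\mu(\sigma)}{1+t^2\sigma^2}=b^*(I+t^2AA^*)^{-1}b,\qquad \nu(t)=t\sqrt{p(t)} .
\]
Then $p$ is nonincreasing, $\nu$ is nondecreasing, and
\begin{equation}\label{eq:p}
\rho^2\le p(t)\le\rho^2+\xi^2/t^2,\qquad 1/\sqrt2\le\nu(t)\le t .
\end{equation}
Define $\lambda\in(0,1)$ by $(1-\lambda)^2t^2=4\lambda$, so that $0.8/t\le1-\lambda\le2/t$. The regularized residual is
\[
w=(I-\lambda W)^{-1}b,\qquad \omega_t=w/\|w\| .
\]
Because $|I-\lambda W|^2=(1-\lambda)^2(I+t^2\Sigma^2)$, one has $\|w\|\asymp\nu(t)$, and the spectral measure of $\omega_t$ is
\begin{equation}\label{eq:measure}
\frac{d\mu(\sigma)}{p(t)\,(1+t^2\sigma^2)} .
\end{equation}

\subsection{Preparing the regularized residual}

The next procedure applies $R$ only once for every $d$ applications of $W$. The number $d$ will be called the delay.

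\begin{lemma}\label{lem:prepare}
Let $d\le t$ be powers of two and $0<\zeta\le1$. With $O(t/\zeta^2)$ queries to $A$ and $O(t/(d\zeta^2))$ queries to $b$, a procedure yields $\psi\in\mathcal K$ such that
\begin{equation}\label{eq:amp}
\|\psi-a\,\omega_t\|\le\zeta,\qquad a\asymp\frac{d\,\nu(t)}{d^2+\nu(t)^2},
\end{equation}
where $a$ does not depend on $\zeta$. For every matrix $\Phi$ that commutes with $W$,
\begin{equation}\label{eq:growth}
\|\Phi\psi\|\le\frac{Ct}{d\zeta^2}\,\|\Phi b\| .
\end{equation}
\end{lemma}

\begin{proof}
Define three pairs of positive numbers with $c_i^2+s_i^2=1$ by
\[
s_0^2=\frac1{4d},\qquad s_2^2=\frac d{2t},\qquad c_1=\frac\lambda{\tau_+},\qquad\text{where}\quad \tau_\pm=\frac{c_0\pm c_2}{1\pm c_0c_2}.
\]
Since $0\le1-\tau_+^2\le s_0^2s_2^2=1/(8t)$, the choice of $c_1$ is legitimate and $1/(2t)\le s_1^2\le4/t$. Let $S$ be the unitary map $(y_1,y_2,u,v)\mapsto(y_1',y_2',u'',v'')$ of four vectors in $\C^N$ given by
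\begin{align*}
u'&=c_0u+s_0v, & u''&=c_1u'+s_1y_1, & y_1'&=s_1u'-c_1y_1,\\
v'&=c_0v-s_0u, & v''&=c_2v'+s_2y_2, & y_2'&=s_2v'-c_2y_2.
\end{align*}
It does not depend on the input.

The first step finds a steady state, meaning $u=Wu''$ and $v=Rv''$, for $y_1=0$ and $y_2=b$. Let $\perp$ mark components orthogonal to $b$. The equation $v=Rv''$ is solved by
\[
v_\perp=\frac{c_2s_0}{1+c_0c_2}\,u_\perp,\qquad b^*v=\frac{s_2-c_2s_0\,b^*u}{1-c_0c_2},
\]
and then
\begin{equation}\label{eq:steady}
u'_\perp=\tau_+u_\perp,\qquad b^*u'=\tau_-\,b^*u+\frac{s_0s_2}{1-c_0c_2}.
\end{equation}
Try $u'=\gamma w$. The equation $u=Wu''$ becomes $u=\gamma(w-b)/\tau_+$, which satisfies the first half of \eqref{eq:steady}. Since $\|w-b\|=\lambda\|w\|$ and $b^*w$ is real, $b^*w=(1+z)/2$ where $z=(1-\lambda^2)\|w\|^2\asymp\nu(t)^2/t$. The second half of \eqref{eq:steady} therefore holds for
\[
\gamma=\frac{(c_0+c_2)s_0s_2}{c_0s_2^2+c_2s_0^2z}\asymp\frac{d\sqrt t}{d^2+\nu(t)^2}.
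\]
Hence $y_1'=s_1\gamma w=a\,\omega_t$ with $a$ as in \eqref{eq:amp}. Unitarity gives $\|y_1'\|^2+\|y_2'\|^2=1$. It follows that $\|u\|\le1/s_1$, $\|v'\|\le2/s_2$ and $\|v\|\le3/s_2$, so
\begin{equation}\label{eq:catalyst}
\|u\|^2+d\|v\|^2\le20t .
\end{equation}

The second step simulates the steady state. Let $K=t\lceil20/\zeta^2\rceil$. The state consists of $K$ pairs $(y_1,y_2)$, one place for $u$, and $d$ places for $v$. One query initializes all pairs to $(0,b)/\sqrt K$, and the other places are zero. For $k=0,\dots,K-1$, apply $S$ to pair $k$, the place for $u$, and place $k\bmod d$ for $v$; then apply $W$ to the place for $u$. After every $d$ steps, apply $R$ to all places for $v$ at once. This uses $K$ applications of $W$ and $K/d$ of $R$.

Had the other places been initialized to $u/\sqrt K$ and $v/\sqrt K$, every pair would end as $(y_1',y_2')/\sqrt K$. By \eqref{eq:catalyst} and unitarity, the actual final state differs from that one by at most $\sqrt{20t/K}\le\zeta$. Projecting onto the uniform superposition of the first members of the pairs yields $\psi$ with $\|\psi-y_1'\|\le\zeta$. All vectors remain in $\mathcal K$.

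Finally, consider $\|(I\otimes\Phi)\Psi\|$ for the evolving state $\Psi$. It starts at $\|\Phi b\|$ and is unchanged by $S$ and $W$. Each application of $R=-I+2bb^*$ increases it by at most $2\|\Phi b\|$, and the projection does not increase it. This proves \eqref{eq:growth}.
\end{proof}

\subsection{Choosing the delay}

By \eqref{eq:amp}, the delay should be near the unknown number $\nu(t)$. It must also be at least $t/q$ if only $O(q)$ queries to $b$ are allowed.

\begin{lemma}\label{lem:delay}
Let $t$ be a power of two, $q\ge1$, and $0<\eta\le1/2$. Let $d_0$ be the least power of two that is at least $t/q$. With $O(t\log(1/\eta))$ queries to $A$ and $O(q\log(1/\eta))$ queries to $b$, one can compute a power of two $d\in[d_0,t]$ such that
\begin{equation}\label{eq:good}
\nu(t)\le d\le\max\{d_0,\,C_1\nu(t)\}
\end{equation}
with probability at least $1-\eta$, where $C_1\ge2$ is absolute. Moreover,
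\begin{equation}\label{eq:tail}
\Pr[\,d<\nu(t)/u\,]\le2\eta/u\qquad\text{for all }u\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Start with $d=d_0$ and consider $s=2d_0,4d_0,\dots,t$ in turn, doubling $d$ at most once each time. The aim is to maintain \eqref{eq:good} with $s$ in place of $t$. It holds for $s=d_0$ by \eqref{eq:p}.

If it holds for $s/2$, then $\nu(s)\le2\nu(s/2)\le2d$. Lemma \ref{lem:prepare} with parameter $s$ and delay $2d$ then has $a\asymp\nu(s)/d$. For a small absolute $\zeta$ and a large absolute $C_1$, its success probabilities in the cases $\nu(s)>d$ and $\nu(s)<2d/C_1$ lie on opposite sides of a fixed interval. Run the procedure $O(\log(2t/(\eta s)))$ times, and double $d$ if the frequency of success exceeds the midpoint of that interval. By Hoeffding's inequality, the invariant is lost at this step with probability at most $\eta s/(2t)$. Summation over $s$ gives \eqref{eq:good} and the query counts.

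For \eqref{eq:tail}, there is nothing to prove if $t/u\le d_0$. Otherwise let $s$ be the power of two in $[t/u,2t/u)$. The invariant holds at $s$ except with probability $\eta s/t\le2\eta/u$, and it implies $d\ge\nu(s)\ge\nu(t)s/t\ge\nu(t)/u$.
\end{proof}

\subsection{Tests and rounds}

Let $D_s=(I+W+\dots+W^{s-1})/s$. Given a state $\psi$, one can yield $D_s\psi$ with $O(s)$ queries to $A$: apply $W^k$ in a uniform superposition over $k<s$, and project back onto that superposition. A \emph{test of scale $s$} applies a product $T=D_sD_k^i$ in this way, where $0\le ik\le s$. It \emph{passes} if every projection succeeds. It costs $O(s)$ queries to $A$ and none to $b$. On an eigenvector of $W$ where $\Sigma=\sigma$,
\begin{equation}\label{eq:test}
|T|\le\min\{1,\,1/(s\sigma)\},\qquad |1-T|\le2s\sigma .
\end{equation}

A \emph{round} with parameters $(t,q)$ computes $d$ by lemma \ref{lem:delay} and then runs lemma \ref{lem:prepare} once. If this preparation succeeds, the state undergoes tests of scales $t,2t,4t,\dots$ until one fails or a stopping rule intervenes.

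\begin{lemma}\label{lem:round}
There are absolute constants $\pi_0,\zeta_0>0$ such that the following hold when the preparation has $\zeta\le\zeta_0$.
\begin{enumerate}
\item[(a)] If $q^2p(t)\ge1$, then with probability at least $\pi_0$ the preparation succeeds and no test fails whose scale $s$ has $p(16s)>p(t)/2$.
\item[(b)] The round ends by failing the test of scale $t$ with probability at most $C(q\xi/t)^2+2\zeta^2$. It ends by failing the test of a given scale $s>t$ with probability at most $C\zeta^{-4}(q\xi/s)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The hypothesis says $\nu(t)\ge t/q$, which with \eqref{eq:p} gives $d_0\le2\nu(t)$. With probability at least $1/2$ the event \eqref{eq:good} occurs, and then $a\ge a_0$ for an absolute $a_0>0$. Put $\zeta_0=a_0/4$.

If $\rho^2\ge p(t)/2$, then \eqref{eq:measure} gives $\|P_0\psi\|\ge a/\sqrt2-\zeta\ge a_0/4$, and this component passes all tests. Otherwise choose $\bar s>t$ with $p(\bar s)=p(t)/2$. Only tests with $s<\bar s/16$ matter. If $\bar s\le16t$ there are none, and $\|\psi\|\ge a_0/4$.

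Suppose $\bar s>16t$. The function $(1+t^2\sigma^2)/(1+\bar s^2\sigma^2)$ has mean $1/2$ for the measure \eqref{eq:measure}. It is at most $1$, and is below $1/4$ for $\sigma>3/\bar s$. Hence the measure of $[0,3/\bar s]$ is at least $1/4$, and the component of $\psi$ in that part of the spectrum has norm at least $a/2-\zeta\ge a_0/4$. The scales that matter sum to less than $\bar s/8$. By \eqref{eq:test}, their tests leave at least the fraction $1-2(\bar s/8)(3/\bar s)=1/4$ of that norm. Thus $\pi_0=(a_0/16)^2/2$ serves in all cases.

(b) Only $(I-P_0)\psi$ can fail a test. For every value of $d$, one has $a\le C\nu(t)/d_0\le Cq\sqrt{p(t)}$. By \eqref{eq:p} and \eqref{eq:measure}, $\|(I-P_0)\omega_t\|^2\le\xi^2/(t^2p(t))$. So $\|(I-P_0)\psi\|\le Cq\xi/t+\zeta$, which proves the first bound. A failure at $s>t$ requires passing at $s/2$, so by \eqref{eq:test} its probability is at most $(2/s)^2\|\Sigma^\dagger\psi\|^2$. Now use \eqref{eq:basic} and \eqref{eq:growth} with $\Phi=\Sigma^\dagger$.
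\end{proof}

Fix absolute constants $\delta>0$ and then $\zeta\in(0,\zeta_0]$ such that
\begin{equation}\label{eq:constants}
(1+\delta)^6(1-7\pi_0/8)<1,\qquad 128\zeta^2\le\delta .
\end{equation}

\subsection{The iteration}\label{sec:iteration}

Suppose a finite number $\kappa'\ge1$ is given as a presumed bound for $1/\smin$. Put $k=\lceil2\kappa'\rceil$ and $\ell=\lceil\log_2(4/\eps)\rceil$. The test of scale $s$ is $D_s$ if $s<k\ell$. Otherwise it is $D_sD_k^{\lfloor s/k\rfloor}$ and is called \emph{final}.

Start with $t_0=1$. For $j=0,1,2,\dots$, perform a round with $t=t_j$, $q=q_j=(1+\delta)^j$ and $\eta=1/2$.
\begin{enumerate}
\item If the preparation fails, set $t_{j+1}=t_j$.
\item If the test of scale $s$ fails, set $t_{j+1}=16s$.
\item If a final test passes, halt and output the state.
\end{enumerate}

\begin{lemma}\label{lem:iteration}
If $r\ne0$, then for every $\kappa'$ the iteration halts with probability one, and
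\[
Q_A=O\big(\xi/\rho+\kappa'\log(1/\eps)\big),\qquad Q_b=O(1/\rho).
\]
If all nonzero singular values are at least $1/\kappa'$, then the output is within trace distance $\eps/2$ of $rr^*/\rho^2$.
\end{lemma}

\begin{proof}
Let $I_j$ indicate that round $j$ is performed. Keep $t_j$ constant after halting.

The first step shows that $t_j$ grows fast enough. Let $Y_j=I_j\,q_j^2\,p(t_j)$. If $Y_j\ge1$, then by lemma \ref{lem:round}(a), with probability at least $\pi_0$ the round either halts or at least halves $p$. In every case $Y_{j+1}\le(1+\delta)^2Y_j$. Therefore
\[
\E Y_{j+1}^3\le(1+\delta)^6\big[(1-7\pi_0/8)\,\E Y_j^3+1\big],
\]
and $\E Y_j^3\le C$ by \eqref{eq:constants}. Since $p\ge\rho^2$,
\begin{equation}\label{eq:alive}
\E I_j\le C\min\{1,(\rho q_j)^{-6}\}.
\end{equation}
So the iteration halts, and $Q_b\le C\sum_jq_j\E I_j=O(1/\rho)$.

The second step shows that $t_j$ does not grow too fast. A failure at scale $s$ makes $t_{j+1}^{3/2}=64s^{3/2}$. Summed over powers of two,
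\[
\sum_s s^{3/2}\min\{1,C(q_j\xi/s)^2\}=O\big((q_j\xi)^{3/2}\big).
\]
Lemma \ref{lem:round}(b) thus gives
\[
\E t_{j+1}^{3/2}\le(1+128\zeta^2)\,\E t_j^{3/2}+C(q_j\xi)^{3/2}.
\]
The coefficient is at most $1+\delta$, while $q_j^{3/2}$ grows by $(1+\delta)^{3/2}$ per round. Hence $\E t_j^{3/2}\le C((1+\xi)q_j)^{3/2}$.

Round $j$ makes $O(t_{j+1})$ queries to $A$, and the round that halts makes $O(k\ell)$ more. By H\"older's inequality and \eqref{eq:alive},
\[
\sum_j\E[t_{j+1}I_j]\le\sum_j\big(\E t_{j+1}^{3/2}\big)^{2/3}(\E I_j)^{1/3}
\le C(1+\xi)\sum_jq_j\min\{1,(\rho q_j)^{-2}\}=O\Big(\frac{1+\xi}\rho\Big).
\]
The bound on $Q_A$ follows because $1\le\rho+\xi$.

For the accuracy, all states lie in $\mathcal K$, so a component orthogonal to $r$ has $\sigma\ge1/\kappa'$. It passes the final test of scale $s$ with probability at most $4^{-\lfloor s/k\rfloor}$. No scale is tested twice in a run. The weight of the output orthogonal to $r$ is therefore at most $\sum_{i\ge\ell}4^{-i}\le\eps^2/4$, and the trace distance is at most the square root of this weight.
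\end{proof}

\subsection{Bounding the smallest singular value}\label{sec:certify}

The choice $\kappa'=\kappa$ suffices unless $F$ is much smaller than $\kappa$. The same rounds, applied to another problem, supply a choice that always suffices.

\begin{lemma}\label{lem:certify}
On an admissible input one can compute a random number $\kappa'\ge1$ with $\E\kappa'=O(\kappa_*)$, using $O(\kappa'\log(1/\eps))$ queries to $A$ and none to $b$. With probability at least $1-\eps/2$, all nonzero singular values of $A$ are at least $1/\kappa'$.
\end{lemma}

\begin{proof}
Consider the matrix $A^*\otimes I_n$, which is a block of $U_A^*\otimes I_n$, and the known vector $n^{-1/2}\sum_ie_i\otimes e_i$. For this problem
\[
p(t)=\frac1n\sum_{i=1}^n\frac1{1+t^2\sigma_i^2},\qquad \nu(t)\le\frac F{\sqrt n}.
\]
Starting from $t=1$, perform rounds with $q=2t$, tests $D_s$, and $\eta=\min\{10^{-4},\pi_0\eps/14\}$. Then $d_0=1$ and $q^2p(t)\ge1$. If the computed delay satisfies $d<t/\sqrt{2n}$, return $\kappa'=t$ at once. If the preparation fails, double $t$. If the test of scale $s$ fails, set $t=16s$.

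Call each computation of a delay (of scale $t$) and each test a \emph{step}. Return $\kappa'=\kappa$ instead of performing any step of scale at least $\kappa$. The steps of each kind have distinct scales, none above $\kappa'$, which gives the query count.

An incorrect value can be returned only from a round with $t<1/\smin$, where $2np(t)\ge1$. By \eqref{eq:tail}, such a round returns $t$ with probability at most $2\eta/\sqrt{2np(t)}$. By lemma \ref{lem:round}(a), each round stops the procedure or at least halves $p$ with probability at least $\pi_0$. So the expected number of rounds with $2^i\le2np(t)<2^{i+1}$ is at most $1/\pi_0$. The probability of error is at most
\[
\frac{2\eta}{\pi_0}\sum_{i\ge0}2^{-i/2}\le\frac{7\eta}{\pi_0}\le\frac\eps2 .
\]

Always $\kappa'\le\kappa$. Suppose $F<\infty$ and the scale has reached $100C_1F$. By \eqref{eq:good}, a computation of the delay then stops the procedure except with probability $10^{-4}$. By \eqref{eq:test}, a test passes with probability at most $10^{-4}$, because $\sigma_n\ge1/F$. Thus the procedure survives any two further steps with probability at most $2\cdot10^{-4}$, while two steps multiply the scale by at most $256$. A geometric sum gives $\E\kappa'=O(F)$.
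\end{proof}

\subsection{Lower bounds for each input}\label{sec:lower}

Fix an $\eps$-accurate algorithm with $\eps\le1/10$, and an admissible input with $\rank A\le m-2$. There is a unit vector $h\in\C^m$ orthogonal to $\col(A)$ and to $r$. Let $Q$ be either $Q_A$ or $Q_b$ on this input, and suppose it is finite. Truncate the algorithm so that it aborts rather than make more than $20Q$ queries of that kind.

Call another admissible input an \emph{alternative} if its residual $r'$ satisfies $|r^*r'|^2\le\rho^2\|r'\|^2/2$. Consider the event that the truncated algorithm returns a state which a measurement finds orthogonal to $r'$. By Markov's inequality its probability is at least $1/2-\eps-1/20$ on the given input. It is at most $\eps$ on the alternative. Hence
\begin{equation}\label{eq:apart}
\text{the two outputs are at trace distance at least }1/4 .
\end{equation}
On the other hand, the operations between the counted queries can be represented by isometries on a larger space. Replacing the queried matrix $U$ by $U'$, one query at a time, changes the final vector by at most $20Q\|U-U'\|$. This is the hybrid argument. An alternative that differs only in $U$ therefore gives
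\begin{equation}\label{eq:hybrid}
Q\ge\frac1{80\|U-U'\|}.
\end{equation}

\paragraph{The count for $b$.}
Multiply $U_b$ by the plane rotation that takes $b$ to $(b+\rho h)/\sqrt{1+\rho^2}$. The change has norm at most $\rho$, and $r'$ is parallel to $r+\rho h$. So $Q_b\ge1/(80\rho)$.

\paragraph{The term $\kappa_*$.}
Let $V$ be the first $n$ columns of $U_A$, and let $v_i$ be the right singular vectors of $A$. Then $Vv_i=\sigma_iu_i+(1-\sigma_i^2)^{1/2}f_i$. Here $u_i$ is a left singular vector, or zero if $\sigma_i=0$. The $f_i$ are orthonormal and orthogonal to $\C^m$; those with $\sigma_i=1$ can be supplied because $N\ge m+n$.

Let $G_i$ be the rotation in the span of $u_i$ and $f_i$ that takes $Vv_i$ to $f_i$. Then $\|G_i-I\|\le\sqrt2\,\sigma_i$, and the projections $P_i$ onto these spans are mutually orthogonal. Replacing $U_A$ by $G_iU_A$ changes the final vector of the truncated algorithm by at most
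\[
\Delta_i=\sqrt2\,\sigma_i\sum_{k\le20Q_A}\|(I\otimes P_i)\Psi_k\| .
\]
Here $\Psi_k$ is the queried part of the state on the given input, taken after the $k$th query where that query is $U_A$, and before it where it is $U_A^*$. These vectors have norm at most $1$ and do not depend on $i$. If $F<\infty$, then Cauchy's inequality gives $\sum_i\Delta_i^2/\sigma_i^2\le2(20Q_A)^2$. So some $i$ has $\Delta_i\le20\sqrt2\,Q_A/F$. If $F=\infty$, the same is true for an $i$ with $\sigma_i=0$.

For this $i$, further rotate $f_i$ toward $h'=(r/\rho+h)/\sqrt2$ through the angle $\arcsin(1/\kappa_*)$. This changes the unitary matrix by at most $\sqrt2/\kappa_*$, and produces a block encoding of
\[
A'=A-\sigma_iu_iv_i^*+\kappa_*^{-1}h'v_i^* .
\]
The singular value $\sigma_i$ has been replaced by $1/\kappa_*\ge1/\kappa$. The new residual is orthogonal to $h'$, and it is not zero because its component along $r/\rho-h$ is unchanged. So this input is an alternative. From \eqref{eq:apart}, $1/4\le20\sqrt2\,Q_A(1/F+1/\kappa_*)$, whence
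\begin{equation}\label{eq:low1}
Q_A\ge\frac{\kappa_*}{160\sqrt2}.
\end{equation}

\paragraph{The term $\xi/\rho$.}
Suppose $\xi/\rho>\kappa_*$. Let $g$ be the unit vector along $(A^\dagger)^*x$, and let $v=x/\xi$. Then $A^*g=\alpha v$ with $\alpha\ge\smin$, and $g^*b=\alpha\xi$. Define an acute angle by $\sin\phi=\rho/(\alpha\xi)$. Let $G$ rotate $g$ toward $h$ through $\phi$, and put
\[
A'=GA=A+\alpha(Gg-g)v^* .
\]
The singular values are unchanged. The new residual is $r+(Gh)(Gh)^*b=r-\rho\,Gh$, and $Gh$ is orthogonal to $r$.

Replace the block $A$ in $V$ by $A'$ to obtain $V'$. This matrix is an isometry that agrees with $V$ on vectors orthogonal to $v$. The inner product of $Vv$ and $V'v$ is the real number $1-\alpha^2(1-\cos\phi)$. The plane rotation taking $Vv$ to $V'v$ therefore converts $U_A$ to a block encoding of $A'$. It changes $U_A$ by $2\alpha\sin(\phi/2)\le\sqrt2\,\rho/\xi$. The result is an alternative, so \eqref{eq:hybrid} gives
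\begin{equation}\label{eq:low2}
Q_A\ge\frac{\xi}{80\sqrt2\,\rho}.
\end{equation}
Since $\chi\le\sqrt2\max\{\kappa_*,\xi/\rho\}$, equations \eqref{eq:low1} and \eqref{eq:low2} prove $Q_A\ge\chi/320$.

\subsection{Lower bound for high accuracy}\label{sec:precision}

Let $4\le\kappa<\infty$, $\beta=1-2/\kappa$, $k=\lceil\kappa\rceil$, and $n=2k+\ell-1$ for an integer $\ell\ge1$ to be chosen. Let $z_k,\dots,z_{k+\ell-1}$ be arbitrary signs, and let the other $z_1,\dots,z_n$ be $1$. Give $A$ the rows $0,\dots,n$ and the columns
\[
(e_j-\beta z_je_{j-1})/2,\qquad j=1,\dots,n .
\]
Thus $A$ is the first $n$ columns of $(E-\beta Z)/2$, for a permutation matrix $E$ and a signed permutation matrix $Z$. Its singular values lie in $[1/\kappa,1]$. To encode it, conjugate $\operatorname{diag}(E,-Z,I,-I)$ by an orthogonal matrix that averages the four blocks with weights $1/2$, $\beta/2$, $(1-\beta)/4$, $(1-\beta)/4$. The entries of this $U_A$ have degree at most one in the signs.

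The null space of $A^*$ is spanned by the vector with entries $\beta^jz_1\cdots z_j$. Let $b$ be parallel to $(1,\beta,\dots,\beta^{k-1},0,\dots,0)$, which does not depend on the signs. Then $\rho^2\ge1-\beta^{2k}\ge1/2$, so $\xi\le\kappa\rho$ and $\chi\le\sqrt2\,\kappa$. Let $M$ exchange $e_j$ and $e_{j+k+\ell}$ for $0\le j<k$ and annihilate the other coordinates. Then
\[
r^*Mr/\rho^2=2\rho^2\beta^{k+\ell}\,z_k\cdots z_{k+\ell-1}.
\]

Suppose $Q_A\le Q$ for all choices of signs, and truncate the algorithm at $2Q$ queries to $A$. It finishes with probability at least $1/2$. Conditioned on finishing, its output has weight at most $2\eps$ orthogonal to $r$, so the expectation of $M$ is in error by at most $2\sqrt{2\eps}$. If $\beta^{k+\ell}>2\sqrt{2\eps}$, then the expectation of $M$, counting an abort as zero, has the sign of $z_k\cdots z_{k+\ell-1}$.

That expectation is a polynomial of degree at most $4Q$ in the signs. It has positive correlation with their product, so $4Q\ge\ell$. Since $\beta\ge e^{-4/\kappa}$, one may take $\ell=\Omega(\kappa\log(1/\eps))$ once $\eps$ is below an absolute constant.

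\subsection{Summary of query counts}

\begin{theorem}[Query complexity of the residual]\label{thm:main}
Let $1\le\kappa\le\infty$ and $0<\eps\le1/10$. Let inputs be as in section \ref{sec:def}, and define $\kappa_*$ and $\chi$ by \eqref{eq:kstar} and \eqref{eq:chi}.
\begin{enumerate}
\item[(i)] There is an $\eps$-accurate algorithm, given only $\kappa$, $\eps$ and the dimensions, which on every admissible input has
\[
Q_A=O\big(\chi+\kappa_*\log(1/\eps)\big),\qquad Q_b=O(1/\|r\|).
\]
\item[(ii)] Every $\eps$-accurate algorithm, on every admissible input with $\rank A\le m-2$, has
\[
Q_A\ge\chi/320,\qquad Q_b\ge1/(80\|r\|).
\]
\item[(iii)] If $4\le\kappa<\infty$ and $\eps$ is below an absolute constant, then in suitable dimensions every $\eps$-accurate algorithm has $Q_A=\Omega(\kappa\log(1/\eps))$ on some full rank input with $\chi\le\sqrt2\,\kappa$ and $\|r\|^2\ge1/2$.
\end{enumerate}
\end{theorem}

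\begin{proof}
For (i), compute $\kappa'$ by lemma \ref{lem:certify} and run the iteration of section \ref{sec:iteration}. The counts in lemma \ref{lem:iteration} hold whether or not $\kappa'$ is correct, and each of the two lemmas contributes at most $\eps/2$ to the error. Part (ii) is section \ref{sec:lower}, and part (iii) is section \ref{sec:precision}.
\end{proof}

\section{Comparison with published bounds}\label{sec:comparison}

Table \ref{tab} lists what earlier methods give for the residual. The second and third rows are applications of published tools, explained below, rather than statements from the cited papers.

\begin{table}[ht]
\centering\small
\caption{Orders of the query counts for preparing the residual. Every row uses $O(1/\rho)$ queries to $b$.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|}
\hline
method & known in advance & queries to $A$\\ \hline\hline
filtering and amplification & $\kappa$, $\rho$ & $(\kappa/\rho)\log(1/(\rho\eps))$\\
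effective gap and amplification & $\xi$, $\rho$ & $1/\rho+\xi/(\rho^2\eps)$\\
augmented system, full rank & $\kappa$, $\xi$, $\rho$ & $(\kappa+\xi/\rho)\log(1/\eps)$\\
theorem \ref{thm:main} & $\kappa$, which may be $\infty$ for full rank & $\xi/\rho+\kappa_*\log(1/\eps)$\\ \hline
\end{tabular}
\end{table}

\subsection{Filtering and amplification}

A polynomial filter of degree about $\kappa$ separates the null space of $A^*$ from its complement, and amplitude amplification repeats it about $1/\rho$ times \citep{GSLW2019,LinTong2020}. For $\kappa=1/\smin$ the product is $\|b\|/(\smin\|r\|)$. This is the relative form of the bound of \citet{Stewart1977}. It is the right cost for the worst problem with given $\kappa$ and $\rho$, but section \ref{sec:example} shows that it can be too large by a factor of order $\kappa$.

\subsection{The effective spectral gap}

Equations \eqref{eq:basic} and \eqref{eq:test} give $\|D_sb-r\|\le\xi/s$, which is a form of the lemma of \citet{Lee2011}. A filter of length $\xi/(\rho\eps)$ therefore suffices whatever the gap. Amplifying it multiplies the two condition numbers together, which the delay in lemma \ref{lem:prepare} avoids.

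\subsection{The augmented system}

For full column rank, the scaled augmented system associated with Bj\"orck is
\[
\begin{bmatrix}\alpha I&A\\A^*&0\end{bmatrix}\begin{bmatrix}r/\alpha\\x\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix}.
\]
With $\alpha=\min\{1/\kappa,\rho/\xi\}$, the inverse has norm $O(1/\alpha)$ and the residual carries at least half the weight of the solution. The solver of \citet{Gao2026} then gives the third row of the table. So at fixed accuracy the two condition numbers can already be reached by existing methods if $\smin$, $\xi$ and $\rho$ are known beforehand. Theorem \ref{thm:main} does without that knowledge, removes the logarithm from $\xi/\rho$, admits any rank, and supplies the lower bounds for each input.

\section{Discussion}\label{sec:discussion}

\subsection{Quality of fit}

The iteration estimates $\|r\|$ at no extra cost. Let $J$ be its last round. Equation \eqref{eq:growth} with $\Phi=P_0$ gives $\|P_0\psi\|\le Cq_j\rho$ in round $j$. The total weight of the output orthogonal to $r$ is at most $\eps$. Together with \eqref{eq:alive}, these facts give
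\[
\Pr\big[\,1/u\le\rho\,q_J\le u\,\big]\ge1-\eps-C/u^2\qquad(u\ge1).
\]
Thus $1/q_J$ is likely to be within a constant factor of $\|r\|$.

\subsection{Projections into eigenspaces}

Let $H$ be a block encoded Hermitian matrix with a known eigenvalue $\lambda_0$ at distance at least $\Delta$ from its other eigenvalues. For $A=(H-\lambda_0I)/2$, the residual is the projection of $b$ into the eigenspace, and $\rho$ is the overlap. If $\rho>0$, theorem \ref{thm:main}(i) prepares the projection with expected counts
\[
O\Big(\frac{\|(H-\lambda_0I)^\dagger b\|}{\rho}+\frac{\log(1/\eps)}\Delta\Big)\quad\text{for }H,\qquad O(1/\rho)\quad\text{for }b .
\]
The first term is comparable to the familiar product $1/(\rho\Delta)$ only when a constant part of $b$ lies within $O(\Delta)$ of $\lambda_0$ in the spectrum. The alternatives in section \ref{sec:lower} are not Hermitian, so optimality for each input is not claimed among algorithms that accept only Hermitian matrices.

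\subsection{Limits of the equivalence}

Optimality on each input is proved at fixed accuracy. The term in $\log(1/\eps)$ is shown necessary only in the worst case. The lower bounds concern block encodings, and need not hold when entries of $A$ can be read exactly. The solution $x$ and the projection $Ax$ have their own condition numbers, and whether they admit algorithms that are optimal on every input is not decided here.

\end{document}
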